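# A Direct Proof of the Completion Time Region of the Two-User Gaussian Broadcast Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The completion time region (CTR) of a two-user channel consists of the pairs of deadlines by which two messages of given sizes can be delivered. Liu and Erkip determined this region for the Gaussian broadcast channel (GBC) under a per-symbol expected power constraint. We give a shorter proof. One mutual information, measured at the earlier deadline, selects a power split, and the two-phase schedule built on that split, or on the split at which both users finish together, meets both deadlines. The proof needs no constrained capacity region, auxiliary random variable or convexity of sub-regions, and it does not assume the converse for the GBC. We also give short derivations of the non-convexity of this region and of the CTR of the Gaussian interference channel (GIC) with both cross gains at least one.

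## I. Introduction

A capacity region describes users who always have data to send. When the messages have fixed sizes, one user may finish first and leave the channel to the other, and the natural question is when each user can be done.

Liu and Erkip formulated this question for the multi-access channel in [3], and for the broadcast and interference channels in [1]. User $i$ must receive $m\tau_i$ bits within about $md_i$ channel uses, where $m$ is large. The main theorem of [1], its Theorem 2, lists all feasible pairs $(d_1,d_2)$ for the two-user GBC.

The proof in [1] has four stages:

1. The capacity region of a discrete degraded broadcast channel with unequal block lengths is put in single-letter form.
2. This region is specialized to the Gaussian case, using the known capacity region of the GBC.
3. The parts of the CTR on either side of the diagonal are shown to be convex.
4. The boundary of the rate region is mapped to completion times, and the CTR is filled in with rays and convex combinations.

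The longer account [2] keeps this plan.

Our contribution is a proof of the same theorem that removes the first three stages and replaces the fourth by a comparison of two inequalities. From an arbitrary code we extract one number, a power split. Two applications of the chain rule and one entropy power inequality (EPI) then bound both message sizes, whichever deadline comes first. For achievability, we write down a schedule for every point of the region, so nothing has to be filled in. Beyond basic properties of entropy and Fano's inequality, the proof quotes only the achievability of ordinary superposition coding. The required case of the EPI, on which stage 2 also rests, is proved in an appendix.

The ingredients are known, and only their arrangement is ours. The region, the two-phase schedule and its completion times are from [1]. Superposition coding is due to Cover [4]. Defining a power split through a conditional entropy and passing it to the other receiver by the EPI is Bergmans' method for equal block lengths [5]; see [6] for products of degraded channels. Our proof of the EPI is Rioul's [7], specialized to one Gaussian summand. Unequal deadlines have also been studied as a scheduling problem [9], for general networks [10], and at finite block length [11]. We use no results from these three papers.

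Section II sets up the problem. Section III proves the theorem for the GBC and deduces non-convexity. Section IV treats the GIC with both cross gains at least one, and Section V concludes.

*Notation:* Logarithms are to base 2, $\gamma(x)=\frac12\log(1+x)$, and $\kappa=\frac12\log(2\pi e)$ is the differential entropy of $\mathcal N(0,1)$. We write $Y_{i,s}^{n}=(Y_{i,s},\dots,Y_{i,n})$ and $Y_i^n=Y_{i,1}^n$. The user other than $j$ is $\bar j$. Inequalities between vectors are componentwise, and $[x]^+=\max\{x,0\}$.

## II. Problem Formulation

### A. Codes with Two Deadlines

The GBC is
$$Y_{i,s}=h_iX_s+Z_{i,s},\qquad i=1,2,$$
where $h_1\ge h_2>0$ and each noise sequence is i.i.d. $\mathcal N(0,1)$. The input must satisfy $E[X_s^2]\le P$ at every time $s$, where $P>0$.

**Definition 1.** An $(M_1,M_2,n_1,n_2)$ code maps independent uniform messages $W_i\in\{1,\dots,M_i\}$ to an input of length $\max\{n_1,n_2\}$. After time $\min\{n_1,n_2\}$, the input depends only on the message with the later deadline. Receiver $i$ estimates $W_i$ from $Y_i^{n_i}$, and $P_e$ is the probability that either estimate is wrong.

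### B. Completion Time

Fix $\tau_1,\tau_2>0$.

**Definition 2.** A pair $\mathbf d=(d_1,d_2)$ of positive numbers belongs to the CTR $\mathcal D^*$ if, for every $\epsilon\in(0,1)$, there is a sequence of codes, indexed by $m\to\infty$, such that
$$\frac{n_i}{m}\to d_i,\qquad \liminf\frac{\log M_i}{m}\ge(1-\epsilon)\tau_i,\qquad P_e\to0 .$$

**Remark 1.** In [1], the pair $(\tau_1/d_1,\tau_2/d_2)$ is required to lie in the closure of the rates $(\log M_1/n_1,\log M_2/n_2)$ achievable with length ratio $d_1/d_2$. The ratio is understood as a limit [2, Definition 3]. Setting $m=n_1/d_1$ turns this into Definition 2, with $\epsilon$ accounting for the closure.

## III. Completion Time Region for Gaussian Broadcast Channel

Section III.A records two classical facts, Section III.B proves the theorem, and Section III.C treats non-convexity. For $p\in[0,P]$, let
$$C_i=\gamma(h_i^2P),\qquad r_1(p)=\gamma(h_1^2p),\qquad r_2(p)=C_2-\gamma(h_2^2p).$$

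### A. Two Classical Facts

For a random vector $Y\in\mathbb R^k$, put $N(Y|U)=2^{2h(Y|U)/k}/(2\pi e)$.

**Lemma 1 (conditional EPI).** *Let $U$ take finitely many values, and suppose that, given $U$, the vector $Y$ is a finite mixture of Gaussians with identity covariance. Let $V\sim\mathcal N(0,I_k)$ be independent of $(U,Y)$. Then, for $\alpha>0$ and $\beta\ge0$,*
$$N(\alpha Y+\beta V|U)\ge\alpha^2N(Y|U)+\beta^2 .$$

*Proof:* See Appendix A. ∎

**Lemma 2 (superposition coding).** *For $p\in[0,P]$ and $\epsilon\in(0,1)$, there are codes with $n_1=n_2=\ell$ and $\log M_i\ge(1-\epsilon)\ell\, r_i(p)$ that meet the per-symbol power constraint and have $P_e\to0$ as $\ell\to\infty$.*

*Proof:* Under the block constraint $E\|X^\ell\|^2\le\ell P$, this is the standard achievability theorem [4], [8, Sec. 5.5]. For $p\in\{0,P\}$ it is the point-to-point coding theorem, and the user of rate zero has no message. Appendix B rotates the code so that the constraint holds at each time. ∎

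### B. Completion Time Region

Consider the schedule that serves the users at rates $r_1(p)$ and $r_2(p)$ until one of them is done, and then gives all the power to the other. The first phase ends at time $T(p)$, and user $i$ finishes at time $\delta_i(p)\ge T(p)$, where
$$T(p)=\min_{i}\frac{\tau_i}{r_i(p)},\qquad \delta_i(p)=T(p)+\frac{\tau_i-T(p)\,r_i(p)}{C_i}. \tag{1}$$
Here $\tau_i/0=\infty$.

As $p$ runs over $[0,P]$, $r_1$ increases strictly from $0$ and $r_2$ decreases strictly to $0$. So there is a unique $P'\in(0,P)$ with $\tau_1/r_1(P')=\tau_2/r_2(P')$. Call this common value $t^*$, so that $\boldsymbol\delta(P')=(t^*,t^*)$.

Put $\mathcal P_1=[P',P]$ and $\mathcal P_2=[0,P']$. For $p\in\mathcal P_j$, user $j$ finishes first, and (1) reads
$$\delta_j(p)=T(p)=\frac{\tau_j}{r_j(p)},\qquad 
\delta_{\bar j}(p)=\frac{\tau_{\bar j}}{C_{\bar j}}+\frac{[C_{\bar j}-r_{\bar j}(p)]\,\tau_j}{C_{\bar j}\,r_j(p)}. \tag{2}$$
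These are the bounds in [1, Theorem 2], where $p$ and $P'$ are written $P_1$ and $P_1'$.

**Theorem 1 (Liu and Erkip).** *For the GBC of Section II, $\mathcal D^*=\mathcal D_1^*\cup\mathcal D_2^*$, where*
$$\mathcal D_j^*=\{\mathbf d:\ d_j\le d_{\bar j},\ \text{and }\ \mathbf d\ge\boldsymbol\delta(p)\text{ for some }p\in\mathcal P_j\}.$$

*Proof:* We start with the converse. The power constraint gives $h(Y_{i,s})\le\kappa+C_i$. Given both messages and the earlier outputs, $Y_{i,s}$ has entropy exactly $\kappa$. Hence $\ell$ consecutive outputs of receiver $i$ carry at most $\ell C_i$ bits about the messages, also when we condition on $W_2$ and the earlier outputs.

Take any code and let $k=\min\{n_1,n_2\}$. Since $0\le I(W_1;Y_1^k|W_2)\le kC_1$, we can define $p\in[0,P]$ by
$$I(W_1;Y_1^k|W_2)=k\gamma(h_1^2p). \tag{3}$$

Let $\alpha=h_2/h_1$ and $\beta=\sqrt{1-\alpha^2}$. Given $W_2$, the vector $Y_2^k$ has the law of $\alpha Y_1^k+\beta V$, with $V$ an independent standard Gaussian vector. Moreover, $N(Y_i^k|W_2)=2^{2I(W_1;Y_i^k|W_2)/k}$. Lemma 1 gives
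$$N(Y_2^k|W_2)\ge\alpha^2(1+h_1^2p)+\beta^2=1+h_2^2p,$$
that is,
$$I(W_1;Y_2^k|W_2)\ge k\gamma(h_2^2p). \tag{4}$$

By the independence of the messages, the chain rule and (3),
$$I(W_1;Y_1^{n_1})\le I(W_1;Y_1^{n_1}|W_2)\le k\gamma(h_1^2p)+(n_1-k)C_1 .$$
By the chain rule, $n_2\ge k$ and (4),
$$I(W_2;Y_2^{n_2})=I(W_1,W_2;Y_2^{n_2})-I(W_1;Y_2^{n_2}|W_2)\le n_2C_2-k\gamma(h_2^2p).$$
With Fano's inequality, these two bounds take the same form:
$$(1-P_e)\log M_i-1\le k\,r_i(p)+(n_i-k)C_i,\qquad i=1,2 .$$

Now let $\mathbf d\in\mathcal D^*$ and $t=\min\{d_1,d_2\}$. Divide by $m$, let $m\to\infty$, and then let $\epsilon\to0$, each time along a subsequence on which $p$ converges. We obtain a $p\in[0,P]$ such that
$$\tau_i\le t\,r_i(p)+(d_i-t)C_i,\qquad i=1,2. \tag{5}$$

Choose $j$ with $d_j=t$. Then (5) gives $\tau_j\le t\,r_j(p)$. If $p\in\mathcal P_j$, this says $t\ge T(p)$. Since $r_i(p)\le C_i$, it follows from (5) and (1) that
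$$C_id_i\ \ge\ \tau_i+t\,[C_i-r_i(p)]\ \ge\ \tau_i+T(p)[C_i-r_i(p)]\ =\ C_i\delta_i(p)$$
for both users. If $p\notin\mathcal P_j$, then $r_j(p)<r_j(P')$, so $t\ge t^*$ and $\mathbf d\ge\boldsymbol\delta(P')$. In either case $\mathbf d\in\mathcal D_j^*$.

For achievability, let $\mathbf d\in\mathcal D_j^*$ with parameter $p\in\mathcal P_j$, and put $n_i=\lfloor md_i\rfloor$. The transmitter proceeds as follows.

- Up to time $\lfloor mT(p)\rfloor$, it uses a code from Lemma 2 with split $p$.
- From then up to time $\lfloor m\delta_{\bar j}(p)\rfloor$, it sends further bits to user $\bar j$ alone at rate $(1-\epsilon)C_{\bar j}$, again by Lemma 2. This phase is absent if $p=P'$.
- Afterwards it sends zeros.

By (1), user $i$ receives at least $(1-\epsilon)m\tau_i-O(1)$ bits by time $\lfloor m\delta_i(p)\rfloor\le n_i$, and the error probability tends to zero. The input does not depend on $W_j$ after time $\lfloor mT(p)\rfloor\le n_j\le n_{\bar j}$, as Definition 1 requires. Hence $\mathbf d\in\mathcal D^*$. ∎

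**Remark 2.** Unlike the converse in [1, Appendix A], this converse never uses the restriction on the input after time $k$. Theorem 1 therefore also holds when every input symbol may depend on both messages.

### C. Non-Convexity

In [1], the next statement is obtained by solving a weighted sum minimization problem. It also follows from the corner of $T$ at $P'$.

**Proposition 1 ([1, Proposition 3]).** *The region in Theorem 1 is not convex.*

*Proof:* If $(t,t)\in\mathcal D^*$, then (5) gives $t\ge\max_i\tau_i/r_i(p)\ge t^*$.

Take the positive weights $w_1=-r_2'(P')$ and $w_2=r_1'(P')$, and let $L(\mathbf d)=w_1C_1d_1+w_2C_2d_2$. By (1),
$$L(\boldsymbol\delta(p))=w_1\tau_1+w_2\tau_2+T(p)g(p),\qquad g(p)=\sum_i w_i[C_i-r_i(p)].$$
We have $g(P')>0$ and $g'(P')=0$. At $P'$, the function $T$ has a positive left derivative and a negative right derivative. So $L(\boldsymbol\delta(p))<L(t^*,t^*)$ for all $p\ne P'$ near $P'$.

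Choose one such $p$ on each side of $P'$. The two points $\boldsymbol\delta(p)$ belong to $\mathcal D^*$ and lie on opposite sides of the diagonal. The segment joining them meets the diagonal at a point $(t,t)$ with $L(t,t)<L(t^*,t^*)$. Then $t<t^*$, so this point is outside $\mathcal D^*$. ∎

## IV. Completion Time Region for Gaussian Interference Channel

Cutting at the earlier deadline also gives the other exact regions in [1]. Theorem 1 does not depend on this section. Let
$$Y_1=X_1+bX_2+Z_1,\qquad Y_2=aX_1+X_2+Z_2,$$
with i.i.d. $\mathcal N(0,1)$ noises and constraints $E[X_{i,s}^2]\le P_i$ at each time, where $P_i>0$. Transmitter $i$ knows only $W_i$ and sends zeros after time $n_i$. Definition 2 is unchanged. In this section,
$$C_i=\gamma(P_i),\qquad r_{\rm sum}=\min\{\gamma(P_1+b^2P_2),\ \gamma(a^2P_1+P_2)\}.$$

**Theorem 2.** *If $a,b\ge1$, the CTR consists of the pairs $\mathbf d$ that satisfy, with $t=\min\{d_1,d_2\}$,*
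$$\tau_1\le C_1d_1,\qquad\tau_2\le C_2d_2,\qquad \tau_1+\tau_2\le t\,r_{\rm sum}+\sum_i(d_i-t)C_i. \tag{6}$$

*Proof:* For the converse, note first that $I(W_i;Y_i^{n_i}|W_{\bar i})\le n_iC_i$. At most one transmitter is active after time $k=\min\{n_1,n_2\}$, so
$$I(W_1;Y_1^{n_1})+I(W_2;Y_2^{n_2}|W_1)\le I(W_1;Y_1^k)+I(W_2;Y_2^k|W_1)+\sum_i(n_i-k)C_i .$$
Since $b\ge1$, data processing gives $I(W_2;Y_2^k|W_1)\le I(W_2;Y_1^k|W_1)$. The first two terms on the right therefore total at most $I(W_1,W_2;Y_1^k)\le k\gamma(P_1+b^2P_2)$. Exchanging the users gives the bound with $\gamma(a^2P_1+P_2)$. Fano's inequality now yields (6).

For achievability, put $\rho_i=[\tau_i-(d_i-t)C_i]^+/t$. From (6) and $C_i\le r_{\rm sum}$, we get $\rho_i\le C_i$ and $\rho_1+\rho_2\le r_{\rm sum}$. As $a,b\ge1$, this pair lies in the multi-access capacity region of each receiver.

On the first $\lfloor mt\rfloor$ symbols, use i.i.d. Gaussian codebooks with rates $(1-\epsilon)\rho_i$ and variances slightly below $P_i$. A user with $\rho_i=0$ stays silent. By the random coding theorem for the multi-access channel [8, Ch. 4], both receivers decode both messages with vanishing ensemble error probability.

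The power of an active user at a given time is an average of exponentially many independent squares. By Chebyshev's inequality and a union bound, all the power constraints hold with probability tending to one, so suitable codebooks exist. The user $i$ with the later deadline then continues alone at rate $(1-\epsilon)C_i$, using the point-to-point case of Lemma 2. Since $t\rho_i+(d_i-t)C_i\ge\tau_i$, both deadlines are met. ∎

**Remark 3.** The form of (6) is that of [3, Corollary 1]. Under very strong interference, $r_{\rm sum}\ge C_1+C_2$ and the last inequality is redundant, which gives [1, Theorem 5]. Under strong interference, $r_{\rm sum}<C_1+C_2$, and the last inequality says that *at least one* of
$$(r_{\rm sum}-C_2)d_1+C_2d_2\ge\tau_1+\tau_2,\qquad C_1d_1+(r_{\rm sum}-C_1)d_2\ge\tau_1+\tau_2$$
holds. Case 2 of [1, Theorem 7] lists both, and they must be read as alternatives. For example, take $a=b=P_1=P_2=1$ and $\tau_1=\tau_2=\frac12$. The pair $(1,\,3-\log 3)$ satisfies (6) but violates the second inequality.

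## V. Conclusions

Under a per-symbol expected power constraint, the CTR of the two-user GBC follows from applying Bergmans' argument at the earlier deadline and comparing the result with a two-phase schedule. The same parametrization shows that the region is not convex. A similar cut gives the CTR of the GIC with both cross gains at least one. We have not revisited the weighted sum minimization in [1] or its bounds for weak and mixed interference.

## Appendix A: Proof of Lemma 1

We follow Rioul [7]. Let $\lambda>0$ and $\mu\ge0$ satisfy $\lambda^2+\mu^2=1$. We first show that, for a scalar finite Gaussian mixture $A$ and an independent $V\sim\mathcal N(0,1)$,
$$h(\lambda A+\mu V)\ge\lambda^2h(A)+\mu^2\kappa . \tag{7}$$

Write $A=f(G)$, where $G\sim\mathcal N(0,1)$ is independent of $V$ and $f$ is the increasing map that matches quantiles. Both densities are smooth and positive, so $f$ is smooth and $f'>0$. A change of variables gives $h(A)=\kappa+E\log f'(G)$. This expectation converges absolutely, because both log-densities grow at most quadratically.

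The variables $\tilde G=\lambda G+\mu V$ and $\tilde V=-\mu G+\lambda V$ are independent standard Gaussians. For fixed $\tilde V$, the quantity $\lambda f(G)+\mu V$ is an increasing function of $\tilde G$ with derivative $\lambda^2f'(G)+\mu^2$. By a second change of variables and the concavity of the logarithm,
$$h(\lambda A+\mu V)\ge h(\lambda A+\mu V|\tilde V)=\kappa+E\log\big(\lambda^2f'(G)+\mu^2\big)\ge\kappa+\lambda^2E\log f'(G).$$
This is (7).

Now let $U$, $Y$ and $V$ be as in the lemma, and put
$$\nu=\sqrt{N(Y|U)},\qquad\sigma=\sqrt{\alpha^2\nu^2+\beta^2},\qquad\lambda=\alpha\nu/\sigma,\qquad\mu=\beta/\sigma .$$
Let $A=Y/\nu$ and $B=\lambda A+\mu V$. Then $h(A|U)=k\kappa$ and $\alpha Y+\beta V=\sigma B$.

Given $(U,A^{s-1})$, the coordinate $A_s$ is a finite Gaussian mixture independent of $V_s$, and $V^{s-1}$ is independent of both. The chain rule and (7) give
$$h(B|U)\ge\sum_{s=1}^kh(B_s|U,A^{s-1},V^{s-1})\ge\sum_{s=1}^k\big[\lambda^2h(A_s|U,A^{s-1})+\mu^2\kappa\big]=k\kappa .$$
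Hence $N(\sigma B|U)\ge\sigma^2$, as claimed. ∎

## Appendix B: The Power Constraint in Lemma 2

Let $K=E[XX^{\mathsf T}]$ for a code of length $\ell$ with $\operatorname{tr}K\le\ell P$. On the unit sphere, $v^{\mathsf T}Kv$ takes every value between the smallest and largest eigenvalues of $K$. So some unit vector $v$ has $v^{\mathsf T}Kv=\operatorname{tr}K/\ell$.

The restriction of this quadratic form to $v^\perp$ has the same average eigenvalue. By induction, there is an orthogonal matrix $O$ such that every diagonal entry of $OKO^{\mathsf T}$ equals $\operatorname{tr}K/\ell\le P$.

Send $OX$ in place of $X$, and let each receiver apply $O^{\mathsf T}$ before decoding. White Gaussian noise is invariant under $O^{\mathsf T}$, so each receiver's error probability is unchanged. ∎

## References

[1] Y. Liu and E. Erkip, "Completion time in broadcast channel and interference channel," arXiv:1110.0215, 2011.

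[2] Y. Liu and E. Erkip, "Completion time in two-user channels: An information-theoretic perspective," arXiv:1508.00168, 2015.

[3] Y. Liu and E. Erkip, "Completion time in multi-access channel: An information theoretic perspective," arXiv:1109.5222, 2011.

[4] T. M. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory*, vol. 18, no. 1, pp. 2–14, 1972.

[5] P. P. Bergmans, "A simple converse for broadcast channels with additive white Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 20, no. 2, pp. 279–280, 1974.

[6] A. El Gamal, "Capacity of the product and sum of two unmatched broadcast channels," *Probl. Peredachi Inf.*, vol. 16, no. 1, pp. 3–23, 1980.

[7] O. Rioul, "Yet another proof of the entropy power inequality," arXiv:1606.05969, 2016.

[8] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[9] D. Vasudevan, V. G. Subramanian and D. J. Leith, "Scheduling jobs with hard deadlines over multiple access and degraded broadcast channels," in *Proc. IEEE ISIT*, 2010, pp. 490–494.

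[10] M. Langberg and M. Effros, "Beyond capacity: The joint time-rate region," arXiv:2101.12236, 2021.

[11] M. Mross, P.-H. Lin and E. A. Jorswieck, "New inner and outer bounds for Gaussian broadcast channels with heterogeneous blocklength constraints," arXiv:2202.02110, 2022.
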